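# The optimal Bregman divergence for screening with NP-dimensionality under moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Guo and Chai (2016) rank covariates by marginal slopes fitted with a Bregman divergence (BD). For bounded covariates, exponentially tailed responses and signals of order $n^{-\kappa}$, they allow $\log p_n=n^a$ for every $a<1-2\kappa$, and the choice of convex loss affects only constants. We determine how far this extends when the standardized covariates have $k$ moments, the response has $m$ moments, $O(n^\sigma)$ covariates are relevant, the others are nearly uncorrelated with the response, and $(1+\sigma)/k+1/m<1/2$. The admissible exponent $a$ then depends on two growth orders of the loss. For real responses these orders are tied by convex duality, and no smooth BD with any smooth link reaches $1-2\kappa$. We find the largest attainable exponent and a quasi-likelihood that attains it. Whenever this exponent is positive, least squares falls short of it. For nonnegative responses the negative binomial deviance with the non-canonical log link is optimal. For binary responses the logistic deviance keeps the exponent $1-2\kappa$, while the exponential loss may not. For real responses we also find the optimum over convex losses that vary with $n$, and it remains below $1-2\kappa$.

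**MSC 2020 subject classifications:** Primary 62F35; secondary 62F12, 62J12.

**Keywords and phrases:** Bregman divergence, heavy tails, link function, lower bound, NP-dimensionality, sure screening.

## 1. Introduction

In genomics, imaging and finance, the number $p_n$ of covariates can be so large relative to the sample size $n$ that $\log p_n$ is best regarded as a power $n^a$. This is called NP-dimensionality. A common first step is to regress the response on each covariate separately and keep the covariates with the largest slopes. The largest $a$ for which this step succeeds measures the reach of the method.

[8] introduced marginal screening for linear models, and [9] extended it to the generalized linear model (GLM) with canonical link. [3] studied marginal empirical likelihood, and [13] treated nonparametric fits under convex losses. Zhang, Guo and Chai [17] allowed any Bregman divergence (BD) and link whose composition is strictly convex. They assumed bounded covariates and an exponentially tailed response. When the relevant covariances are of order $n^{-\kappa}$, they obtained every $a<1-2\kappa$, and the choice of BD entered only through constants.

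This freedom of choice suggests that a well chosen BD might remove the tail assumptions. We determine exactly how much it can achieve. Suppose that the standardized covariates have $k$ moments and the response has $m$ moments. Suppose that $O(n^\sigma)$ covariates are relevant and the others are nearly uncorrelated with the response. Put $\rho=(1+\sigma)/k$ and assume $\rho+1/m<1/2$. For a real response, the following three exponents all equal the positive part of
$$1-\frac{2\kappa}{1-u/m}.$$

- Least squares has $u=2$.
- The best fixed smooth BD and link, convex or not, has $u=u^*=\max\{1,(1-2\kappa)/(1-\kappa-\rho)\}<2$.
- The best deterministic sequence of convex BD losses has $u=1$.

Truncated covariances reach $1-2\kappa$ in the same model. The shortfall is therefore due to ranking by minimum-BD slopes.

Two effects compete. If the loss grows quickly in the response, some irrelevant covariates gain large slopes by fitting the extreme responses. If it grows quickly in the linear predictor, one extreme covariate value drives a relevant slope towards zero. On the real line, convexity forces the canonical link, and Young's inequality then prevents both growth orders from being small. On the half-line a non-canonical link avoids this conflict. When $\rho>\kappa$ and its exponent is positive, the negative binomial deviance with log link strictly outperforms every canonical link. Thus the extension beyond canonical links in [17] can improve the exponent itself.

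Several earlier results are related. [7] showed that transforming heavy-tailed data can raise the admissible dimension from polynomial to exponential, and [14] obtained exponential dimensions using ranks. [11] studied spurious GLM fits among many covariates. Heavy tails are known to slow least squares ([12]) and empirical risk minimization with Lipschitz losses ([5]). [6] observed that outlying covariates can drive logistic slopes to zero. [1] relates the risk of M-estimators under infinite-variance noise to the convex conjugate of the loss, when $p_n$ is proportional to $n$. Closest in spirit is [4], where a dichotomy on the growth of the loss rules out all convex residual losses in contaminated regression. To our knowledge, neither the screening exponent of a general BD nor its optimum over losses and links has been determined before.

Section 2 gives the model and defines the growth orders. Section 3 derives matching bounds for a given loss. Section 4 optimizes over losses, and Section 5 gives examples. All proofs are in the Appendix.

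## 2. Regression model and Bregman divergence

### 2.1. A framework with finitely many moments

We observe $n$ independent copies $(\boldsymbol X_i,Y_i)$ of $(\boldsymbol X,Y)$, where $\boldsymbol X=(X_1,\dots,X_{p_n})^T$. The response takes values in $\mathcal Y$, which is $\mathbb R$, $[0,\infty)$ or $[0,1]$. As in [17], $\mathcal M_n$ is the set of indices $j$ such that $E(Y\mid\boldsymbol X)$ depends on $X_j$.

Fix $\kappa\in(0,1/2)$, $\sigma\ge0$ and positive moment orders $k<\infty$ and $m$. We take $m<\infty$ if $\mathcal Y$ is unbounded, and $m=\infty$ if $\mathcal Y=[0,1]$. Throughout,
$$\rho=(1+\sigma)/k,\qquad \rho+1/m<1/2. \tag{2.1}$$
In particular $k,m>2$. For $a\in(0,1)$ and $K\ge1$, let $\mathcal P_n(a,K)$ consist of the laws with $\log p_n\le n^a$ that satisfy the following conditions.

- **B1.** $E(X_j)=0$, $E(X_j^2)=1$ and $E|X_j|^k\le K$ for all $j$.
- **B2.** $\|Y\|_{L_m}\le K$, and $E(Y)$ is at distance at least $1/K$ from any endpoint of $\mathcal Y$.
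- **B3.** $1\le|\mathcal M_n|\le2n^\sigma$, and $|\mathrm{cov}(Y,X_j)|\ge n^{-\kappa}$ for $j\in\mathcal M_n$.
- **B4.** $|\mathrm{cov}(Y,X_j)|\le n^{-1/2}$ for $j\notin\mathcal M_n$.

The dependence among the variables is otherwise arbitrary. By (2.1) and Hölder's inequality, $E(Y^2X_j^2)$ is uniformly bounded.

### 2.2. Bregman divergence and its growth orders

Let $q$ be continuous on $\mathcal Y$ and three times continuously differentiable in its interior, with $q''<0$. The associated BD ([2]) is
$$Q(y,\mu)=-q(y)+q(\mu)+(y-\mu)q'(\mu)\ge0 .$$
The quasi-likelihood with variance function $V$ corresponds to $q''=-1/V$ ([18]). A link $F$ is a twice continuously differentiable bijection from the interior of $\mathcal Y$ onto $\mathbb R$, with $F'>0$. We call such a $(Q,F)$ a *pair*.

Write $\psi=F^{-1}$ and $\ell(y,\theta)=Q\{y,\psi(\theta)\}$. With primes denoting derivatives in $\theta$,
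$$\ell'(y,\theta)=w(\theta)\{\psi(\theta)-y\},\qquad \ell''=w\psi'+w'(\psi-y),\qquad w=-q''(\psi)\psi'>0. \tag{2.2}$$
The pair is *convex* if $\ell''\ge0$ on $\mathcal Y\times\mathbb R$. It is *regular* if $\ell''>0$ there, which is the convexity requirement in Condition A3 of [17]. It is *canonical* if $w$ is constant. Canonical pairs are regular; see [16] for the binary theory. If $\mathcal Y=\mathbb R$, letting $y\to\pm\infty$ in (2.2) shows that every convex pair is canonical.

For a convex pair, the growth orders in the linear predictor are
$$r_\pm=\limsup_{T\to\infty}\frac{\log\ell(1/2,\pm T)}{\log T}.$$
The growth orders in the response, $\underline u$ and $\overline u$, are the lower and upper limits as $z\to\infty$ of
$$\frac{\log\max\{Q(y,1/2):y\in\mathcal Y,\ |y|=z\}}{\log z}.$$
For $\mathcal Y=[0,1]$ we set $\underline u=\overline u=1$; this value plays no role because $1/m=0$. By convexity, all four orders lie in $[1,\infty]$.

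Let $\chi=1$ if $\mathcal Y=[0,\infty)$ and $\chi=0$ otherwise. Put $\omega_+=1-\kappa-\rho$ and $\omega_-=\omega_+-\chi/m$, which are both positive. With $1/0=\infty$ and $1/\infty=0$, define
$$\tau=\max\Big\{\kappa,\ \rho-\frac{\omega_+}{r_+-1},\ \rho-\frac{\omega_-}{r_--1}\Big\}\in[\kappa,1/2). \tag{2.3}$$
Finally, let
$$e(\tau,u)=\max\Big\{0,\ 1-\frac{2\tau}{1-u/m}\Big\}\quad\text{if }u<m,\qquad e(\tau,u)=0\quad\text{otherwise}.$$

## 3. Dimension exponent of componentwise minimum-BD screening

The procedure of [17] computes
$$(\widehat\alpha_j,\widehat\beta_j)=\arg\min_{\alpha,\beta}\sum_{i=1}^n\ell(Y_i,\alpha+X_{ij}\beta) \tag{3.1}$$
and selects $\widehat{\mathcal M}_{\gamma_n}=\{j:|\widehat\beta_j|\ge\gamma_n\}$. To cover missing or multiple minimizers, we define $|\widehat\beta_j|$ as the infimum of those $t\ge0$ for which the constraint $|\beta|\le t$ leaves the infimum of the criterion unchanged. It is $\infty$ if there is no such $t$.

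The *dimension exponent* $a(Q,F)$ is the supremum of the $a\in(0,1)$ such that, for every $K$,
$$\inf_{\mathrm P\in\mathcal P_n(a,K)}\mathrm P\Big(\min_{j\in\mathcal M_n}|\widehat\beta_j|>\max_{j\notin\mathcal M_n}|\widehat\beta_j|\Big)\to1 .$$
It is zero if there is no such $a$.

Our lower bounds establish a stronger kind of failure. We say that screening *breaks down at $a$* if there are a constant $K$, an infinite set of sample sizes, and laws in $\mathcal P_n(a,K)$ with $p_n=\lfloor\exp(n^a)\rfloor$, with the following property. With probability tending to one along these sample sizes, some relevant covariate is strictly outranked by $p_n^{1-o(1)}$ irrelevant ones. In that case the two-step procedure of [17], which keeps $\lfloor n/\log n\rfloor$ covariates, discards a relevant variable.

We ask two questions.

(I) What is $a(Q,F)$ for a given pair?

(II) How large can it be made by choosing the pair?

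This section treats (I), and Section 4 treats (II).

### 3.1. Necessity of convexity

A non-convex loss might seem a natural protection against outliers. However, it can assign a non-vanishing slope to a covariate that is uncorrelated with the response.

**Theorem 1.** *If a pair is not convex, screening breaks down at every $a\in(0,1)$. The examples have uniformly bounded responses and covariates, and $\mathrm{var}(\boldsymbol X)$ is the identity matrix.*

### 3.2. Sure screening property

**Theorem 2.** *Assume (2.1), let the pair be regular, and fix $a\in(0,1)$ and $K$. Each of the following inequalities holds with probability tending to one, uniformly over $\mathcal P_n(a,K)$.*

*(i) For fixed $\tau'>\tau$, $\ \min_{j\in\mathcal M_n}|\widehat\beta_j|\ge n^{-\tau'}$.*

*(ii) Suppose that $\overline u<m$, and fix $0<\tau''<(1-a)(1-\overline u/m)/2$. For a suitable constant $C_1$,*
$$|\widehat\beta_j|\le C_1|\mathrm{cov}(Y,X_j)|+n^{-\tau''}$$
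*simultaneously for all $j$ for which the right side is at most one.*

If $a<e(\tau,\overline u)$, we can choose $\tau<\tau'<\tau''$. The threshold $\gamma_n=n^{-\tau'}$ then gives $\mathrm P(\widehat{\mathcal M}_{\gamma_n}=\mathcal M_n)\to1$.

**Remark 1.** The proof does not use B4. Let $\Sigma=\mathrm{var}(\boldsymbol X)$ and recall that $\sum_j\mathrm{cov}(Y,X_j)^2\le\lambda_{\max}(\Sigma)\mathrm{var}(Y)$. Without B4, the same threshold therefore retains $\mathcal M_n$ and selects $O\{n^{2\tau'}\lambda_{\max}(\Sigma)\}$ covariates, with probability tending to one. This parallels Theorem 4 of [17].

### 3.3. A matching lower bound

**Theorem 3.** *Assume (2.1). For every convex pair, screening breaks down at every $a\in(e(\tau,\underline u),1)$. In the examples the response is integer-valued. The irrelevant covariates are i.i.d., are independent of all other variables, and have bounded moments of every order.*

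**Corollary 1.** *Assume (2.1). A regular pair with $\underline u=\overline u=u$ has $a(Q,F)=e(\tau,u)$.*

The formula can be read as follows. Among $\exp(n^a)$ irrelevant covariates, some take their rare large values exactly at the roughly $n^a$ largest responses. Fitting those responses reduces the loss by about $n^{1-(1-a)(1-u/m)}$, while a slope $\beta$ costs about $n\beta^2$ on the remaining data. This gives the noise level in Theorem 2(ii).

On the other side, a relevant covariate may have one value of order $n^\rho$. With growth order $r$, that observation contributes about $\beta^{r-1}n^{r\rho}$ to the score, against a signal of $n^{1-\kappa}$. Balancing the two gives (2.3). On the half-line, a negative outlier can also coincide with a response of order $n^{1/m}$, which accounts for $\omega_-$.

### 3.4. Comparison with sure independence screening in GLM

For logistic regression with covariate tails of order $\exp(-ct^\nu)$, Theorem 4 of [9] gives the exponent $(1-2\kappa)\nu/(\nu+2)$. Both [9] and [17] reach $1-2\kappa$ for bounded covariates. Theorem 2 gives $1-2\kappa$ for the same estimator with only $k>2(1+\sigma)$ moments, although it does not claim an exponentially small failure probability.

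The earlier arguments approximate each population slope by its estimate. We bypass population slopes and use $Q\ge0$. However extreme $X_{ij}$ is, observation $i$ can improve on the constant fit $E(Y)$ by at most $Q\{Y_i,E(Y)\}$, and this bound does not involve $j$.

## 4. Optimal choice of divergence and link

### 4.1. A fixed loss

For a canonical pair on an unbounded range, Young's inequality gives
$$\underline u-1\ge\frac1{r_+-1}. \tag{4.1}$$
Lowering one growth order thus forces the other up. The best compromise is
$$u^*=\max\Big\{1,\frac{1-2\kappa}{1-\kappa-\rho}\Big\}\in[1,2).$$

**Theorem 4.** *Assume (2.1). Each maximum below is over all pairs, convex or not, unless stated otherwise.*

*(i) If $\mathcal Y=\mathbb R$, then $\max a(Q,F)=e(\kappa,u^*)<1-2\kappa$. It is attained by the quasi-likelihood with canonical link and*
$$V(\mu)=(1+\mu^2)^{1-u^*/2}. \tag{4.2}$$

*(ii) If $\mathcal Y=[0,\infty)$, then $\max a(Q,F)=e(\kappa,1)<1-2\kappa$. It is attained by $V(\mu)=\mu+\mu^2$ with $F=\log$. The maximum over canonical pairs is $e(\kappa,u^*)$.*

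*(iii) If $\mathcal Y=[0,1]$, then $\max a(Q,F)=1-2\kappa$. It is attained by the Bernoulli deviance with logit link.*

Here $V$ only specifies the loss, and is not assumed to describe $\mathrm{var}(Y\mid\boldsymbol X)$. The optimal pairs in (ii) and (iii) require no knowledge of $\kappa$, $\sigma$, $k$ or $m$.

### 4.2. A loss that varies with the sample size

Inequality (4.1) concerns one fixed loss, so it need not constrain a loss tuned to $n$. The definitions of Section 3 apply equally to deterministic sequences of pairs.

**Theorem 5.** *Assume (2.1) and $\mathcal Y=\mathbb R$.*

*(i) For every deterministic sequence of convex pairs $(Q_n,F_n)$, screening breaks down at every $a\in(e(\kappa,1),1)$.*

*(ii) The exponent $e(\kappa,1)$ is attained by the canonical pairs with*
$$-q_n'(\mu)=F_n(\mu)=\operatorname{arsinh}(\mu)+n^{-2\kappa/(m-1)}\mu .$$

**Remark 2.** Standard truncation (see, e.g., [10]) succeeds for every $a<1-2\kappa$. Indeed, consider
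$$n^{-1}\sum_iY_iX_{ij}\,\mathrm I\{|Y_iX_{ij}|\le n^{(1-a)/2}\}.$$
Since $E(Y^2X_j^2)$ is bounded, Bernstein's inequality shows that this estimates $\mathrm{cov}(Y,X_j)$ within $O_{\mathrm P}(n^{-(1-a)/2})$, uniformly in $j$. Theorems 4 and 5 are therefore limitations of the ranking (3.1). They do not cover losses chosen from the data. As in [9] and [17], the covariates are standardized in the population.

## 5. Examples

Table 1 evaluates the formulas for several losses, including the three used in the simulations of [17]. The entries are exact worst-case exponents, not simulation results.

**Table 1.** *Dimension exponents. The last column takes $\kappa=1/10$, $\sigma=0$, $k=5$ and, for unbounded responses, $m=5$. Then $u^*=8/7$ and $1-2\kappa=4/5$.*

| $\mathcal Y$ | Loss and link | $(r_+,r_-)$ | Exponent | Value |
|---|---|---|---|---|
| $\mathbb R$ | quadratic, identity | $(2,2)$ | $e(\kappa,2)$ | $2/3$ |
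| $\mathbb R$ | (4.2), canonical | both $u^*/(u^*-1)$ | $e(\kappa,u^*)$ | $20/27$ |
| $\mathbb R$ | Theorem 5(ii) | not applicable | $e(\kappa,1)$ | $3/4$ |
| $[0,\infty)$ | Poisson, log | $(\infty,1)$ | $e(\max\{\kappa,\rho\},1)$ | $1/2$ |
| $[0,\infty)$ | negative binomial, log | $(1,1)$ | $e(\kappa,1)$ | $3/4$ |
| $[0,1]$ | exponential, logit | $(\infty,\infty)$ | $1-2\max\{\kappa,\rho\}$ | $3/5$ |
| $[0,1]$ | deviance, logit | $(1,1)$ | $1-2\kappa$ | $4/5$ |

The deviance and the exponential loss behaved almost identically in the screening experiments of [17], where the covariates were binary. Under moment conditions, their exponents differ exactly when $\rho>\kappa$.

## Appendix: Proofs of Main Results

**Notation.** Write $A=n^{-\kappa}$ and $c_j=\mathrm{cov}(Y,X_j)$. Positive constants $c,C$ may depend on the pair, on $K$ and on fixed exponents, but not on $n$, $j$ or the law. We always take $n$ large. "With high probability" means with probability tending to one.

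We use Bernstein's inequality in the following form. If $\xi_i$ are i.i.d. and $|\xi_i|\le M$, then with probability at least $1-2e^{-z}$,
$$\Big|\sum_{i=1}^n(\xi_i-E\xi_i)\Big|\le C\{(nzE\xi_1^2)^{1/2}+Mz\}.$$
For $\xi_i\ge0$ this implies $\sum_i\xi_i\le2nE\xi_1+CMz$.

### Proof of Theorem 1

By continuity, $\ell''(y_0,\theta_1)<0$ for some interior point $y_0$ and some $\theta_1$. Hence, for some $h>0$,
$$\ell(y_0,\theta_1+h)+\ell(y_0,\theta_1-h)<2\ell(y_0,\theta_1).$$
By (2.2), $y_0\ne\psi(\theta_1)$. Let $U$ take two interior values $y_0,y_1$ and have mean $\psi(\theta_1)$. Let $U'$ be an independent copy. Using an independent coin, set $Y=U'$ with probability $A/\mathrm{sd}(U)$ and $Y=U$ otherwise.

Given $(U,U',Y)$, let $Z_3,\dots,Z_{p_n}$ be independent and symmetric on $\{-1,0,1\}$. Each is nonzero with probability $1/2$ if $U=y_0$, and with probability $\epsilon$ if $U=y_1$. Let $\boldsymbol X$ be the standardized version of $(U,U',Z_3,\dots,Z_{p_n})$. Then $\mathcal M_n=\{1,2\}$, $\mathrm{var}(\boldsymbol X)$ is the identity, and B1–B4 hold for some $K$.

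Put $L(\alpha,b)=E\ell(U,\alpha+bZ_3)$. For a small fixed $\epsilon>0$,
$$L(\theta_1,h)<L(\theta_1,0)=\min_\alpha L(\alpha,0).$$
For interior $y$, the function $\ell(y,\cdot)$ decreases up to $F(y)$ and increases afterwards. So for $|b|\le1$, minimization over $\alpha$ may be restricted to a fixed compact interval, both for $L$ and for the empirical criterion. By continuity there is $b_0\in(0,1)$ with $\min_{\alpha,|b|\le b_0}L(\alpha,b)>L(\theta_1,h)$.

The empirical law of $(Y,Z_j)$, which has six atoms, converges in probability to the law of $(U,Z_3)$. The averaged criterion thus converges to $L$ uniformly on compact sets. Hence $\mathrm P\{|\widehat\beta_j|\ge b_0\,\mathrm{sd}(Z_3)\}\to1$, and this probability is the same for all $j\ge3$. By Markov's inequality, at least half of these indices satisfy the inequality with high probability.

Finally, $X_2$ takes two values, so its fit reproduces the two group means of $Y$. Both means converge to $\psi(\theta_1)$, and so $\widehat\beta_2\to0$ in probability. □

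### Proof of Theorem 2

Let $\mu=E(Y)$, $\alpha_0=F(\mu)$ and $w_0=w(\alpha_0)$. By B2, $\alpha_0$ lies in a fixed compact set. Define
$$R(y,h)=\ell(y,\alpha_0+h)-\ell(y,\alpha_0)+w_0(y-\mu)h\ge0 .$$
For $v=(v_0,v_1)$, write $h_{ij}=v_0+v_1X_{ij}$ and
$$D_j(v)=\sum_i\{\ell(Y_i,\alpha_0+h_{ij})-\ell(Y_i,\alpha_0)\}=\sum_i\{-w_0(Y_i-\mu)h_{ij}+R(Y_i,h_{ij})\}.$$

*Curvature.* In the spirit of [15], we obtain curvature from moderate observations only. Let $\mathcal C_j=\{i:|X_{ij}|\le M,\ |Y_i|\le M\}$. Since $k>2$, Hölder's inequality gives $E\{(1+X_{ij}^2)\mathrm I(i\notin\mathcal C_j)\}\le1/4$ for a large constant $M$.

Apply Hoeffding's inequality to the entries of the $2\times2$ Gram matrices, and take a union bound over $j$. With high probability, $\sum_{i\in\mathcal C_j}h_{ij}^2\ge n\|v\|^2/2$ for all $j$ and $v$. By regularity, $\ell''$ is bounded away from zero on compact sets. Therefore
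$$\sum_{i\in\mathcal C_j}R(Y_i,h_{ij})\ge cn\min(\|v\|^2,\|v\|)\quad\text{for all }j,v. \tag{A.1}$$
The case $\|v\|>1$ follows from $\|v\|=1$, because the left side is convex in $v$ and vanishes at zero.

*Part (ii).* Put $\delta=1-a$ and
$$\mathcal B_j=\{i:|X_{ij}|>n^{\delta/k}\text{ or }|Y_i|>n^{\delta/m}\}.$$
This set is disjoint from $\mathcal C_j$, and $\mathrm P(i\in\mathcal B_j)\le Cn^{-\delta}$.

The vectors $(Y_i-\mu)(1,X_{ij})\mathrm I(i\notin\mathcal B_j)$ have bounded second moments, and by (2.1) their norms are at most $Cn^{\delta/2}$. By the Cauchy–Schwarz inequality, their means are within $Cn^{-\delta/2}$ of $(0,c_j)$. Bernstein's inequality with $z=2n^a$ gives, with high probability and for all $j$,
$$|\mathcal B_j|\le Cn^{1-\delta},\qquad\Big\|\sum_{i\notin\mathcal B_j}(Y_i-\mu)(1,X_{ij})\Big\|\le n|c_j|+Cn^{1-\delta/2}.$$

If $m<\infty$, Markov's inequality gives $\sum_i|Y_i|^m\le n\log n$ with high probability. For fixed $0<u'<m$, Hölder's inequality then yields
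$$\max_j\sum_{i\in\mathcal B_j}(1+|Y_i|^{u'})\le Cn^{1-\delta(1-u'/m)}\log n. \tag{A.2}$$
For $m=\infty$, (A.2) is immediate.

Choose $u'\in(\overline u,m)$ with $2\tau''<\delta(1-u'/m)$. The difference $Q(y,\mu)-Q(y,1/2)$ is affine in $y$ with bounded coefficients, so $Q(y,\mu)\le C(1+|y|^{u'})$. Since $\ell\ge0$, each $i\in\mathcal B_j$ contributes at least $-Q(Y_i,\mu)$ to $D_j$. Thus, for $\|v\|=t\le1$,
$$n^{-1}D_j(v)\ge ct^2-Ct(|c_j|+n^{-\delta/2})-Cn^{-\delta(1-u'/m)}\log n. \tag{A.3}$$
For large $C_1$, the right side is positive at $t=C_1|c_j|+n^{-\tau''}$. As $D_j$ is convex and $D_j(0)=0$, its minimum is attained in the disc of radius $t$.

*Part (i).* We may assume $\tau'<1/2$ and, after changing signs, $c_j\ge A$ for $j\in\mathcal M_n$. Put $t=n^{-\tau'}$, $x_n=n^\rho\log n$ and $y_n=n^{1/m}\log n$. By Markov's inequality, with high probability $|X_{ij}|\le x_n$ and $|Y_i|\le y_n$ for all $i\le n$ and $j\in\mathcal M_n$.

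We apply Bernstein's inequality with $z=(\sigma+1)\log n$ to summands truncated at these levels. With high probability, for all $j\in\mathcal M_n$,
$$\Big|\sum_i(Y_i-\mu)\Big|+\Big|\sum_i(Y_i-\mu)X_{ij}-nc_j\Big|\le\sqrt n\log n. \tag{A.4}$$
Here we used $x_ny_n=o(\sqrt n)$. We also used that truncation has probability $O(1/n)$, so it changes each mean by $O(n^{-1/2})$.

Similarly, for fixed $r\ge2$ and $d\in\{0,1\}$,
$$\sum_i(1+|Y_i|)^d|X_{ij}|^r\le C\{n+n^{d/m+r\rho}(\log n)^{r+2}\}. \tag{A.5}$$
Indeed, the truncated summands are at most $Cy_n^dx_n^r$. By Hölder's inequality their means are at most $C\max\{1,x_n^{r-k(1-d/m)}\}$, and $x_n^k\ge n$. For $r=2$, the right side of (A.5) is $O(n)$.

We claim that, uniformly in $j\in\mathcal M_n$,
$$\sum_iR(Y_i,2tX_{ij})=o(ntA). \tag{A.6}$$
For $|h|\le1$, (2.2) gives $R(y,h)\le C(1+|y|)h^2$. If $\tau'>\rho$, then $2tx_n\to0$, and (A.6) follows from (A.5) and $t=o(A)$.

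If $\tau'\le\rho$, both $r_\pm$ are finite. Since $\rho-\omega_\pm<\kappa$, we can choose $r'_\pm>r_\pm$ with $r'_\pm\ge2$ and
$$\tau'>\rho-\omega_\pm/(r'_\pm-1). \tag{A.7}$$
We then have
$$R(y,h)\le C\{(1+|y|)h^2+|h|^{r'_+}+(1+|y|)^\chi|h|^{r'_-}\}. \tag{A.8}$$
To verify this for $|h|>1$, note that $R(1/2,h)\le C|h|^{r'_\pm}$ according to the sign of $h$, and that $R$ is affine in $y$.

- If $\mathcal Y=\mathbb R$, then $w$ is constant, so $R$ does not depend on $y$.
- Otherwise $R(y,h)=(1-y)R(0,h)+yR(1,h)\le2(1+y)R(1/2,h)$. This settles $\mathcal Y=[0,1]$, and also $h<-1$ on the half-line.
- For $h>1$ on the half-line, $\partial R/\partial y=\int_0^h\{w_0-w(\alpha_0+z)\}dz\le w_0h$. Hence $R(y,h)\le2R(1/2,h)+w_0yh^2$.

Inserting (A.5) into (A.8) and using (A.7) proves (A.6).

By (A.4) and (A.6), $D_j(0,2t)=-2w_0ntc_j\{1+o(1)\}$. On the other hand, (A.1) and (A.4) give
$$\inf_{|v_1|\le t}D_j(v)\ge-w_0ntc_j\{1+o(1)\}-C\log^2n .$$
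Since $ntc_j\ge n^{1-\tau'-\kappa}\gg\log^2n$, this infimum exceeds $D_j(0,2t)$. Hence $|\widehat\beta_j|\ge t$. □

### Proof of Theorem 3

We need two lemmas. Put $\theta_0=F(1/2)$.

**Lemma 1.** *Let the pair be convex. Regress the response on a covariate with values in $\{-1,1,x\}$, where $|x|\ge2$. For each value $g$, let $n_g$ be the group size and $\bar y_g$ the mean response, abbreviating $\pm1$ to $\pm$. Suppose that $n_\pm>0$ and that $\bar y_\pm$ are interior points of $\mathcal Y$.*

*Then the criterion has a unique minimizer $(\widehat\alpha,\widehat b)$, and $\widehat b>0$ if the sample covariance is positive. Put $\theta_g=\widehat\alpha+g\widehat b$ and $S_g=n_g\ell'(\bar y_g,\theta_g)$, with $S_x=0$ if $n_x=0$. Then*
$$2S_+=-(x+1)S_x,\qquad2S_-=(x-1)S_x. \tag{A.9}$$
*In particular $S_+S_-\le0$.*

*Proof.* Up to a constant, the criterion is $\sum_gn_g\ell(\bar y_g,\alpha+gb)$. The affine function $\ell''(\cdot,\theta)$ is nonnegative on $\mathcal Y$ and positive at $\psi(\theta)$. It is therefore positive in the interior. So $\ell(\bar y_\pm,\cdot)$ are strictly convex with finite minimizers, which gives existence and uniqueness.

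At $(F(\bar Y),0)$, the derivative in $\alpha$ vanishes, and the derivative in $b$ is a negative multiple of the sample covariance. Convexity gives the sign of $\widehat b$. The score equations are $S_-+S_++S_x=0$ and $-S_-+S_++xS_x=0$, which yield (A.9). □

**Lemma 2.** *Let the pair be convex, $\delta\in(0,1)$ and $0<u'<\underline u$. For large $n$ there are a nonzero integer $y^*\in\mathcal Y$, with sign $\eta$ and $|y^*|\le3n^{\delta/m}$, and a number $h^*\in[1,n^{u'}]$ such that*
$$h^*G(h^*)\ge cn^{\delta u'/m},\qquad\text{where }G(h)=-\eta\,\ell'(y^*,\theta_0+\eta h).$$

*Proof.* For $\mathcal Y=[0,1]$, take $y^*=h^*=1$. Otherwise let $z=\lfloor n^{\delta/m}\rfloor$ and fix $u''\in(u',\underline u)$. Choose the sign $\eta$ so that $Q(\eta z,1/2)\ge z^{u''}$. Put $y^*=3\eta z$ and $h_1=|F(\eta z)-\theta_0|$, so that $h_1\to\infty$. By (2.2), for $0\le h\le h_1$,
$$G(h)\ge\max\{|\ell'(\eta z,\theta_0+\eta h)|,\ |\ell'(1/2,\theta_0+\eta h)|\}.$$

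If $h_1\ge z^{u'}$, take $h^*=z^{u'}$. Convexity gives $G(h^*)\ge|\ell'(1/2,\theta_0+\eta)|\ge c$, as required.

Suppose $h_1<z^{u'}$. The function $G$ is nonincreasing, and $G(0)\le CG(1)$ because both are of order $z$. Thus
$$z^{u''}\le Q(\eta z,1/2)\le\int_0^{h_1}G(h)\,dh\le(C+u'\log z)\max_{1\le h\le h_1}hG(h).$$
Take $h^*$ to be a maximizer. □

We now prove Theorem 3.

*Step 1: exponents.* Since $a>e(\tau,\underline u)$, we can choose $\delta\in(1-a,1)$, $\tau'\in(0,\tau)$ and $u'\in(0,\underline u)$ with
$$\delta(1-u'/m)<2\tau'. \tag{A.10}$$
Take $y^*,\eta,h^*$ from Lemma 2, and set $t=3n^{-\tau'}$ and $x^*=\eta h^*/(2t)$.

If $\tau>\kappa$, let $\zeta\in\{+,-\}$ be a side that attains the maximum in (2.3). We choose $\rho'\in(0,\rho)$, $r'\in(1,r_\zeta)$ and $\lambda$, where $\lambda\in(0,1/m)$ if $\chi=1$ and $\zeta=-$, and $\lambda=0$ otherwise. Taking them close enough to their upper limits ensures that
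$$\gamma:=\rho'-\tau'>\frac{1-\kappa-\rho'-\lambda}{r'-1}>0. \tag{A.11}$$
There are arbitrarily large $T$ with $\ell(1/2,\zeta T)\ge T^{r'}$. We use the corresponding sample sizes $n=\lceil T^{1/\gamma}\rceil$. Put $x^\circ=\zeta n^{\rho'}$. Let $y^\circ=0$ if $\zeta=+$, and $y^\circ=\lceil n^\lambda\rceil$ if $\zeta=-$.

If $\tau=\kappa$, we use all large $n$ and omit type 2 below.

*Step 2: the law.* Let $s=\lceil n^\sigma\rceil$. Each observation has one of three types.

- Type 1 has probability $n^{-\delta}$. Here $Y=y^*$, and $Z_1,\dots,Z_s$ are independent fair signs.
- Type 2 has probability $(\log n)/n$. Here $Y=y^\circ$. Independently for $j\le s$, $Z_j=x^\circ$ with probability $1/(2s)$, and otherwise $Z_j$ is a fair sign.
- Type 0 has the remaining probability. Here $Y$ is Bernoulli$(1/2)$. Given $Y$, the variables $Z_1,\dots,Z_s$ are independent signs with mean $4A(2Y-1)$.

For $s<j\le p_n$, the $Z_j$ are i.i.d. and independent of everything above. Each equals $x^*$ with probability $\pi=\exp(-\log^2n)$, and is otherwise a fair sign. Let $X_j$ be the standardized $Z_j$.

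The norm $\|Y\|_{L_m}$ is bounded and $E(Y)\to1/2$. The value $x^\circ$ contributes at most $n^{k\rho'-1-\sigma}\log n=o(1)$ to $E|Z_j|^k$. The value $x^*$ contributes $o(1)$ to every fixed moment. Hence $\mathrm{sd}(Z_j)\to1$ uniformly in $j$, and B1 and B2 hold.

For $j\le s$ we have $c_j=2A\{1+o(1)\}$, because $\lambda+\rho'<1/2$. The regression function is a nonconstant symmetric function of $Z_1,\dots,Z_s$, so $\mathcal M_n=\{1,\dots,s\}$. Thus B3 and B4 hold.

Since $\mathrm{sd}(Z_j)\to1$, we can work with the slopes $\widehat b$ on the $Z_j$. It suffices to find one relevant slope with $|\widehat b|\le2n^{-\tau'}$, and $p_n^{1-o(1)}$ irrelevant slopes with $|\widehat b|>t$.

*Step 3: a small relevant slope.* Suppose first that $\tau>\kappa$. With high probability, the number $N$ of type 2 observations lies between $(\log n)/2$ and $2\log n$. Given $N$, the probability that no relevant covariate takes the value $x^\circ$ is at most $e^{-N/2}$. Let $J$ be the first relevant index that takes this value. If there is none, or if $\tau=\kappa$, let $J=1$.

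Given the types, $J$ is independent of the data of types 0 and 1. The type 2 observations contribute $o(\sqrt n)$ to the sums of $Y_i$, $Z_{iJ}$ and $Y_iZ_{iJ}$. By Chebyshev's inequality, the group means for $Z_J$ therefore satisfy
$$\bar y_\pm=1/2+o_{\mathrm P}(1),\qquad\bar y_+-\bar y_-=4A\{1+o_{\mathrm P}(1)\},$$
and the sample covariance is $2A\{1+o_{\mathrm P}(1)\}$. So $\widehat b>0$ with high probability. If $\tau=\kappa$, then $\theta_\pm=F(\bar y_\pm)$ and $\widehat b\le CA\le2n^{-\tau'}$, as required.

Let $\tau>\kappa$, and apply Lemma 1 with $x=x^\circ$. We first show that $\zeta S_x>0$.

- If $\zeta=+$ and $S_x\le0$, then $\psi(\theta_\pm)<\psi(\theta_x)\le0<\bar y_\pm$. Hence $S_\pm<0$.
- If $\zeta=-$ and $S_x\ge0$, then $\psi(\theta_\pm)>\psi(\theta_x)\ge1>\bar y_\pm$. Hence $S_\pm>0$.

Both cases contradict $S_-+S_++S_x=0$. Now (A.9) gives $S_+<0<S_-$, and so
$$F(\bar y_-)<\theta_-<\theta_+<F(\bar y_+).$$
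Consequently $|\widehat\alpha|\le C$ and $|S_+|\le CnA$. By (A.9) again,
$$|\ell'(y^\circ,\theta_x)|\le|S_x|\le Cn^{1-\kappa-\rho'}. \tag{A.12}$$

Convexity and the choice of $T$ give $\zeta\ell'(1/2,\zeta T)\ge T^{r'-1}/2$. Moreover,
$$\zeta\ell'(y^\circ,\zeta T)\ge n^\lambda\,\zeta\ell'(1/2,\zeta T).$$
For $\lambda=0$ this is immediate from (2.2). For $\lambda>0$ it follows from (2.2) and $0<\psi(-T)<1/2$.

If $\zeta\theta_x\ge T$, monotonicity of $\ell'$ would make the left side of (A.12) at least $cn^{\lambda+\gamma(r'-1)}$. This contradicts (A.11). Hence $\widehat b\,n^{\rho'}\le T+C\le2n^\gamma$, that is, $0<\widehat b\le2n^{-\tau'}$.

*Step 4: many large irrelevant slopes.* Let $I$ be the set of type 1 observations. With high probability, all of the following hold: $n^{1-\delta}/2\le|I|\le2n^{1-\delta}$; the responses outside $I$ have mean within $n^{-1/2}\log n$ of $1/2$; and their squares sum to at most $2n$. Condition on such types and responses.

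Call $j>s$ *matched* if $\{i:Z_{ij}=x^*\}=I$ and its group means satisfy $|F(\bar y_\pm)-\theta_0|\le t$. Given the first requirement, the second has probability tending to one, by Chebyshev's inequality and $\tau'<1/2$. So the indices are matched independently, each with probability at least
$$\tfrac12\pi^{|I|}(1-\pi)^n\ge\exp(-3n^{1-\delta}\log^2n)=p_n^{-o(1)}.$$
The last equality uses $1-\delta<a$. With high probability, $p_n^{1-o(1)}$ indices are matched.

Suppose that a matched index has $|\widehat b|\le t$, and apply Lemma 1 with $x=x^*$. Each $S_\pm$ has the sign of $\theta_\pm-F(\bar y_\pm)$, and $S_+S_-\le0$. It follows that $|\widehat\alpha-\theta_0|\le2t$, and hence $|S_+|\le Cnt$.

Also $\eta(\theta_x-\theta_0)\le2t+h^*/2\le h^*$. Since $G$ is nonincreasing, $|S_x|\ge|I|G(h^*)$. Lemma 2 and (A.9) now give
$$cn^{1-\delta+\delta u'/m}\le|I|h^*G(h^*)\le2t|x^*||S_x|\le Cnt^2 .$$
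This contradicts (A.10). Every matched index therefore has $|\widehat b|>t$. □

### Proof of Theorem 4

By Theorem 1, only convex pairs need to be considered. For these, Theorem 3 gives $a(Q,F)\le e(\tau,\underline u)\le e(\kappa,1)$. This proves the bounds over all pairs in (ii) and (iii).

Now let the pair be canonical and $\mathcal Y$ unbounded. This includes every convex pair on $\mathbb R$. With $\theta_0=F(1/2)$,
$$Q(z,1/2)\ge\ell(z,\theta_0)-\ell(z,\theta_0+h)=wh(z-1/2)-\ell(1/2,\theta_0+h).$$
If $r'>r_+$, then $\ell(1/2,\theta_0+h)\le h^{r'}$ for large $h$. Taking $h=(wz/4)^{1/(r'-1)}$ gives $Q(z,1/2)\ge cz^{r'/(r'-1)}$ for all large $z$. This proves (4.1), which is trivial if $r_+=\infty$.

If $\underline u\ge m$, the exponent is zero. Otherwise (2.3) and (4.1) give
$$\frac{\tau}{1-\underline u/m}\ge f(\underline u),\qquad f(u)=\frac{\max\{\kappa,\ 1-\kappa-\omega_+u\}}{1-u/m}.$$
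The function $\kappa/(1-u/m)$ is increasing. The function $(1-\kappa-\omega_+u)/(1-u/m)$ is decreasing, because (2.1) gives $\omega_+>1/m>(1-\kappa)/m$. They meet at $u=(1-2\kappa)/\omega_+$. Hence $f$ is minimized over $[1,m)$ at $u^*$, with $f(u^*)=\kappa/(1-u^*/m)$. Therefore $a(Q,F)\le e(\kappa,u^*)$.

For attainment among canonical pairs, take $-q''=F'=1/V$. On $\mathbb R$ use (4.2), and on $[0,\infty)$ use $V(\mu)=\mu(1+\mu)^{1-u^*}$. At infinity, $|F|$ grows like $|\mu|^{u^*-1}$, or logarithmically if $u^*=1$. Thus $\underline u=\overline u=u^*$ and $r_+=u^*/(u^*-1)$. Also $r_-=r_+$ on $\mathbb R$, and $r_-=1$ on the half-line. So $\tau=\kappa$, and Corollary 1 applies.

For $V(\mu)=\mu+\mu^2$, the generator is $q(\mu)=(1+\mu)\log(1+\mu)-\mu\log\mu$. With the log link,
$$\ell'(y,\theta)=\frac{e^\theta-y}{1+e^\theta},\qquad\ell''(y,\theta)=\frac{(1+y)e^\theta}{(1+e^\theta)^2}>0 .$$
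Hence $r_\pm=1$. Since $q(y)=O(\log y)$ as $y\to\infty$, we have $\underline u=\overline u=1$. Corollary 1 gives the exponent $e(\kappa,1)$.

Finally, the Bernoulli deviance with logit link is canonical and has $r_\pm=1$. Its exponent is $1-2\kappa$. □

### Proof of Theorem 5

In this proof, the constants do not depend on the pairs.

*Part (i).* Each pair is canonical, and we rescale $Q_n$ so that $w=1$. Choose $\delta\in(1-a,1)$ with
$$\kappa<\delta(1-1/m)<2\kappa. \tag{A.13}$$
This is possible because $a>e(\kappa,1)$ and $\kappa<1-1/m$.

Let $H=F_n(1)-F_n(0)$. The interval $[1/4,3/4]$ contains at least $1/(13A)$ non-overlapping intervals of length $6A$. One of them, $\Lambda=[\mu-3A,\mu+3A]$, therefore satisfies
$$\Delta:=F_n(\mu+3A)-F_n(\mu-3A)\le13AH .$$
At least one of $F_n(1)-F_n(\mu+3A)$ and $F_n(\mu-3A)-F_n(0)$ is at least $H/3$. Let $\eta=1$ if the first is, and $\eta=-1$ otherwise.

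Use the law of Step 2 above with $s=1$, no type 2, $y^*=\eta\lfloor n^{\delta/m}\rfloor$ and $x^*=\eta/(100A)$. Modify type 0 so that $Z_1$ is a fair sign and, given $Z_1$, $Y$ is Bernoulli$(\mu+2AZ_1)$. Conditions B1–B4 hold with a fixed $K$.

By (A.13), $n^{-\delta}|y^*|=o(A)$. So the group means for $X_1=Z_1$ lie in $\Lambda$ with high probability, and then $|\widehat\beta_1|\le\Delta/2$.

Call $j>1$ matched if $\{i:Z_{ij}=x^*\}=I$ and $\bar y_\pm\in\Lambda$. As in Step 4, $p_n^{1-o(1)}$ indices are matched with high probability. Moreover, $\mathrm{var}(Z_j)=(1-\pi)\{1+\pi(x^*)^2\}\ge1$. It therefore suffices to show that each matched index has $|\widehat b|>\Delta/2$.

Suppose that $|\widehat b|\le\Delta/2$. If neither $F_n^{-1}(\theta_+)$ nor $F_n^{-1}(\theta_-)$ lay in $\Lambda$, then $S_+S_-\le0$ would place them on opposite sides of $\Lambda$. This would give $2|\widehat b|>\Delta$. So $F_n^{-1}(\theta_g)\in\Lambda$ for some $g\in\{+,-\}$. Then $|S_g|\le6nA$, and (A.9) gives $|S_x|\le CnA^2$.

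On the other hand, $|\theta_x-\theta_g|\le|x^*|\Delta<H/3$. Hence $F_n^{-1}(\theta_x)<1$ if $\eta=1$, and $F_n^{-1}(\theta_x)>0$ if $\eta=-1$. In either case,
$$|S_x|\ge|I|(|y^*|-1)\ge cn^{1-\delta(1-1/m)}.$$
The two bounds on $|S_x|$ contradict (A.13).

*Part (ii).* Let $\epsilon_n=n^{-2\kappa/(m-1)}$. Here $w=1$, $\alpha_0=F_n\{E(Y)\}$ is uniformly bounded, and
$$1/2\le\ell''(y,\theta)=1/F_n'\{F_n^{-1}(\theta)\}\le\min(\cosh\theta,\ 1/\epsilon_n).$$
So (A.1) holds with constants free of $n$. In the proof of Theorem 2, only the last term of (A.3) and the bound (A.6) need to be rechecked.

Let $a<e(\kappa,1)$ and $\delta=1-a$, so that $\delta>2\kappa m/(m-1)$. For any fixed $u'>1$,
$$Q_n\{y,E(Y)\}\le C(1+|y|^{u'})+C\epsilon_n(1+y^2).$$
For $u'$ close to one, both $\delta(1-u'/m)$ and $2\kappa/(m-1)+\delta(1-2/m)$ exceed $2\kappa$. Applying (A.2) with the powers $u'$ and $2$ gives the conclusion of Theorem 2(ii) for some $\tau''\in(\kappa,\delta/2)$.

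Fix $\tau'\in(\kappa,\tau'')$ and $t=n^{-\tau'}$. We have $R(y,h)\le Ch^2+\epsilon_n^{-1}h^2\,\mathrm I(|h|>1)$. With high probability, Bernstein's inequality gives, uniformly in $j\in\mathcal M_n$,
$$\sum_iX_{ij}^2\,\mathrm I(2t|X_{ij}|>1)\le C(nt^{k-2}+x_n^2\log n).$$
By (2.1), $(k-2)(m-1)>2$ and $2\kappa/(m-1)+2\rho<1$. Hence $\epsilon_n^{-1}t^{k-2}\le1$ and $\epsilon_n^{-1}x_n^2\log n=o(n)$. It follows that $\sum_iR(Y_i,2tX_{ij})=O(nt^2)=o(ntA)$, which is (A.6).

With high probability, the relevant slopes are therefore at least $n^{-\tau'}$ in absolute value, while the irrelevant ones are $O(n^{-\tau''})$. Together with part (i), this shows that the exponent is $e(\kappa,1)$. □
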